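\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tv}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\nmix}{n_{\mathrm{mix}}}
\newcommand{\dist}{\mathsf{d}_\pi}

\title{Contraction, cutoff and a total variation diffusion limit\\ for the random walk Metropolis algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random walk Metropolis algorithm is tuned by analogy with a Langevin diffusion, yet the weak limits behind this analogy do not say when the law of the chain becomes close to its target. We address this question for well-conditioned log-concave targets on $\R^d$ with a regular Hessian, without any product structure and at every step size $\ell d^{-1/2}$. The chain of accepted states can expand Euclidean distance under every coupling. We show that it contracts a distance measured along the graph of the log-density, and we draw two consequences. Firstly, the algorithm has cutoff: from any start within $O(\sqrt d)$ of the mode, its total variation error falls from nearly one to nearly zero within $O(d)$ iterations, whereas its worst-case mixing time is of order $d\log d$. Secondly, from a typical start, the law of the entire state approaches that of the Langevin diffusion in total variation, long before either process has mixed. This determines the mixing time from such a start up to $O(d)$, and shows that an acceptance rate of $23.4\%$ minimizes it to leading order.
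\end{abstract}

\section{Introduction}

There are two quantitative theories of the random walk Metropolis (RWM) algorithm in high dimensions. Optimal scaling theory began with \citet{rgg}, who showed for product targets that one coordinate of the stationary chain converges weakly to a Langevin diffusion, whose speed is greatest at an acceptance rate of $23.4\%$. It has been extended to the transient phase \citep{crr,jlm} and to non-product targets \citep{mps,yrr}. Its constants are sharp, but it does not control the total variation error of the $d$-dimensional state. Isoperimetric theory \citep{dwivedi,alpw} does control this error, and gives mixing in $O(d\log d)$ iterations for well-conditioned log-concave targets. It does not identify the mixing time, or the step size which minimizes it.

Couplings could connect the two. \citet{ps} observed that the acceptance decision depends mainly on the component of the proposal along the gradient, and used this to build couplings which contract in scaling limits for Gaussian targets. They left open a nonasymptotic analysis, and called for a closer link between the RWM and the Langevin diffusion. The difficulty is that a well-tuned RWM rejects most of its proposals, whereas coupling analyses such as those of \citet{eberle} and \citet{bro} need rejections to be rare.

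We prove a contraction estimate for the chain of accepted states which holds at any fixed acceptance rate (Section~\ref{sec:contraction}). The Euclidean distance is unsuitable for this, even when the target is a standard Gaussian. One must add a particular multiple of the squared difference in log-density, after which the troublesome terms cancel.

This leads to our two main results. The first is that the RWM converges abruptly, in a window of $O(d)$ iterations (Section~\ref{sec:arbitrary}). Such a \emph{cutoff} is known for the Langevin diffusion and the proximal sampler \citep{salez,pedsal}, and has recently been established in some regimes for unadjusted Langevin algorithms \citep{ula} and independence samplers \citep{brown}. We know of no such result for the RWM on a general class of log-concave targets. We borrow from \citet{pedsal} the principle that concentration and regularization together imply cutoff. Our contribution is to establish both properties in the presence of a Metropolis filter.

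The second main result is a diffusion limit for the whole state vector in total variation (Section~\ref{sec:typical}). From a typical start, the entire convergence curve of the RWM is therefore asymptotically that of the Langevin diffusion, run at the speed found by \citet{rgg}. Section~\ref{sec:discussion} discusses what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Background} \label{sec:background}

Let $\pi\propto e^{-U}$ be a density on $\R^d$. We work throughout under the following conditions.

\begin{assumption}\label{ass}
The potential $U$ is twice continuously differentiable and is minimized at the origin. For constants $0<m\le L$ and $M\ge0$, and for all $x,y\in\R^d$, it satisfies $mI_d\preceq\nabla^2U(x)\preceq LI_d$ and
\[
\|\nabla^2U(x)-\nabla^2U(y)\|_{\mathrm{op}}\le M\|x-y\|,\qquad
|\tr\nabla^2U(x)-\tr\nabla^2U(y)|\le M\sqrt d\,\|x-y\|.
\]
\end{assumption}

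The last two conditions hold if the Hessian is $M$-Lipschitz in Frobenius norm, as in \citet{chengat}.

\begin{example}
Let $U(x)=x^\top\Omega x/2+\sum_j f_j((\Gamma x)_j)$, where the matrices $\Omega\succ0$, $\Omega^{-1}$ and $\Gamma$ have bounded operator norms, and the $f_j$ are convex with uniformly bounded second and third derivatives. After a translation, Assumption~\ref{ass} holds with constants free of $d$. This covers all well-conditioned Gaussians, and logistic regression with a Gaussian prior and a design of bounded operator norm.
\end{example}

Fix $\ell>0$ and set $h=\ell d^{-1/2}$. Let $\gamma=\mathcal N_d(0_d,I_d)$ and $\Delta_x(z)=U(x+hz)-U(x)$. The RWM chain $(X_n)$ proposes $x+hZ$ with $Z\sim\gamma$, and accepts with probability $e^{-\Delta_x(Z)_+}$. Define
\[
\alpha(x)=\int e^{-\Delta_x(z)_+}\gamma(dz),\qquad
\rho_x(dz)=\frac{e^{-\Delta_x(z)_+}\gamma(dz)}{\alpha(x)},\qquad
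Jf(x)=\int f(x+hz)\rho_x(dz).
\]
The RWM kernel is $Kf=\alpha Jf+(1-\alpha)f$. Let $T_k$ be the time of the $k$-th acceptance, with $T_0=0$, and let $N_n$ be the number of acceptances up to time $n$. The \emph{jump chain} $Y_k=X_{T_k}$ has kernel $J$. It is reversible with respect to $\tilde\pi=\alpha\pi/\bar\alpha$, where $\bar\alpha=\pi(\alpha)$ is the stationary acceptance rate. Given the jump chain, the holding times $T_{k+1}-T_k$ are independent and geometric with means $1/\alpha(Y_k)$ \citep{doucrob}. We write
\[
D_x(n)=\tv(\delta_xK^n,\pi),\qquad \nmix(x,\varepsilon)=\min\{n:D_x(n)\le\varepsilon\}.
\]

The natural step size is $\lambda=\ell I^{1/2}$, where $I=\pi(\|\nabla U\|^2)/d=\pi(\tr\nabla^2U)/d\in[m,L]$. Starting points lie in $\ball_A=\{x:\|x\|\le A\sqrt d\}$ for a fixed $A>0$. Since $\pi(\|\cdot\|^2)\le d/m$ and $\var_\pi\|\cdot\|\le1/m$, we have $\pi(\ball_A)\to1$ whenever $A>m^{-1/2}$.

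The positive constants $C,c$ depend only on $(m,L,M,\ell)$, and on the parameters $A,\delta,\eta_0$ where these appear. All statements are for $d$ larger than a constant of the same kind. Limits as $d\to\infty$ are uniform over targets satisfying Assumption~\ref{ass}.

\section{Contraction of the RWM algorithm} \label{sec:contraction}

Two RWM chains with different acceptance probabilities cannot always accept together, and each disagreement moves one of them by a distance of order one. We avoid this by comparing the chains after equally many acceptances, that is, by working with $J$. The iteration count is restored in Section~\ref{sec:arbitrary}.

\subsection{The failure of the Euclidean distance}

Set $g(x)=h\nabla U(x)$, $\sigma(x)=\|g(x)\|$ and $\mu(x)=\gamma(\Delta_x)$. The increment $\Delta_x(Z)$ is close to a Gaussian with mean $\mu(x)$ and standard deviation $\sigma(x)$. These have equilibrium values $\lambda^2/2$ and $\lambda$, and we measure the departure from them by
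\[
\eta(x)=|\sigma(x)-\lambda|+|\mu(x)-\lambda^2/2|.
\]
When $\eta(x)$ is small, the component of an accepted increment along the gradient is approximately $S-\lambda/2$, where $S$ has density proportional to $\exp(-s^2/2-\lambda|s|/2)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, its variance is
\[
V=V(\lambda)=1+\frac{\lambda^2}4-\frac{\lambda\,\phi(\lambda/2)}{2\,\Phi(-\lambda/2)}\in(0,1).
\]

Suppose that $\pi=\gamma$, that $\|x\|^2=d$, and that $f(y)=e^\top y$ with $e=x/\|x\|$. We show in Appendix~\ref{app:euclid} that
\begin{equation}\label{eq:euclid}
e^\top\nabla Jf(x)=1+(1/2-V)h^2+o(h^2).
\end{equation}
At the usual tuning $\lambda=2.38$ we have $V\approx0.418$. The means of two jump chains started close together on a ray through $x$ then move apart, so no coupling contracts their Euclidean distance.

\subsection{A distance adapted to the acceptance step}

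Let $\hat g(x)$ be the projection of $g(x)$ onto the centred ball of radius $\lambda+1$. Define a norm at $x$, and its dual, by
\[
|v|_x^2=\|v\|^2+b\,\{\hat g(x)^\top v\}^2,\qquad b=\frac{1-V}{V\lambda^2},\qquad
|\nabla f|_*(x)=\sup_{|v|_x\le1}v^\top\nabla f(x).
\]
These norms are uniformly equivalent to the Euclidean norm. Where the projection is inactive, $|\cdot|_x$ measures length along the graph of $h\sqrt b\,U$. Metrics of this form were used by \citet{monge} to design samplers. Here the metric is a tool for analysis, and the value of $b$ is essential. Moving $x$ changes $\mu(x)$, which affects both the mean accepted move and the mean change in $U$. Our choice of $b$ makes these two effects cancel.

Let $\mathcal F$ be the class of locally Lipschitz functions whose gradients grow at most linearly.

\begin{proposition}\label{prop:onestep}
Fix $\delta\in(0,1)$ and let $\varrho=(1-\delta)mVh^2/2$. There is $\eta_0>0$, free of $d$, such that for all $f\in\mathcal F$ the function $Jf$ is differentiable and
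\begin{align}
\|\nabla Jf(x)\|^2&\le(1+Ch^2)\,J(\|\nabla f\|^2)(x)&&\text{for all }x,\label{eq:global}\\
|\nabla Jf|_*^2(x)&\le(1-2\varrho)\,J(|\nabla f|_*^2)(x)&&\text{whenever }\eta(x)\le\eta_0.\label{eq:local}
\end{align}
\end{proposition}

The chain reaches the set $\{\eta\le\eta_0\}$ in $O(d)$ steps, during which \eqref{eq:global} loses only a constant factor. This gives contraction in the Euclidean $1$-Wasserstein distance $\mathcal W_1$, regularization and concentration, all with dimension-free constants.

\begin{theorem}\label{thm:contraction}
Let $\varrho$ be as in Proposition~\ref{prop:onestep}. For all $x,y\in\ball_A$ and $k\le d^{3/2}$,
\begin{align}
\mathcal W_1(\delta_xJ^k,\delta_yJ^k)&\le Ce^{-\varrho k}\|x-y\|,\label{eq:w1}\\
\tv(\delta_xJ^k,\delta_yJ^k)&\le Ce^{-\varrho k}\|x-y\|&&\text{if }k\ge d,\label{eq:tv}\\
\var_xf(Y_k)&\le C&&\text{if $f$ is $1$-Lipschitz}.\label{eq:var}
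\end{align}
\end{theorem}

The horizon $d^{3/2}$ lies far beyond the mixing time.

\section{Analysis: arbitrary starting point} \label{sec:arbitrary}

We return to the RWM chain itself. By \eqref{eq:var}, the number of iterations needed for a given number of acceptances is concentrated, so abrupt convergence passes from $J$ to $K$.

\begin{theorem}\label{thm:cutoff}
Fix $\varepsilon\in(0,1/2)$. For all sufficiently large $d$, depending also on $\varepsilon$, and for all $x\in\ball_A$,
\begin{equation}\label{eq:window}
\nmix(x,\varepsilon)-\nmix(x,1-\varepsilon)\le Cd\log(1/\varepsilon).
\end{equation}
Furthermore, as $d\to\infty$,
\begin{equation}\label{eq:upper}
\sup_{x\in\ball_A}\nmix(x,\varepsilon)\le\{1+o(1)\}\,\frac Im\,\frac{d\log d}{2\lambda^2V(\lambda)\Phi(-\lambda/2)}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:location} below shows that $\nmix(x,1-\varepsilon)\ge cd\log d$ for most $x$ under $\pi$. The RWM therefore has cutoff: for every $\ell>0$, $A>m^{-1/2}$ and $\varepsilon\in(0,1/2)$,
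\[
\lim_{d\to\infty}\frac{\sup_{x\in\ball_A}\nmix(x,\varepsilon)}{\sup_{x\in\ball_A}\nmix(x,1-\varepsilon)}=1.
\]
The order of \eqref{eq:upper} is that of \citet{alpw}. What is new is the constant: at $\lambda=2.38$ and for large $d$, the bound is at most $1.81\,(I/m)\,d\log d$.

\section{Analysis: typical starting point} \label{sec:typical}

As in optimal scaling theory, we now draw the starting point from $\pi$. We condition on it, so the question is how long the chain takes to forget it.

\subsection{Diffusion limit}

Let $(P_t)$ be the semigroup of the Langevin diffusion $dW_t=-\nabla U(W_t)dt+\sqrt2\,dB_t$. We match $n$ iterations with the time $t_n=\bar\alpha h^2n/2$. By Lemma~\ref{lem:basic}, $\bar\alpha=2\Phi(-\lambda/2)+O(d^{-1/2})$.

\begin{theorem}\label{thm:diffusion}
For all $n\le d^{3/2}$ such that $t_n\ge2$,
\[
\int\tv(\delta_xK^n,\delta_xP_{t_n})\,\pi(dx)\le C\sqrt{\frac{\log t_n}{t_n}}.
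\]
\end{theorem}

The bound tends to zero as soon as $n/d\to\infty$. In the range $d\ll n\ll d\log d$, the two laws are thus nearly identical while both are nearly singular to $\pi$.

The proof begins with a coupling in the spirit of \citet{ps}, in which the chain and the diffusion share almost all of their noise. It keeps them within a bounded distance, which is not yet enough for closeness in total variation. Discrepancies made early in the run are erased by \eqref{eq:tv}. Discrepancies made late in the run are early ones for the time-reversed processes, so reversibility removes them as well.

\subsection{Optimal scaling}

Let $\beta(t)=\int\tv(\delta_xP_t,\pi)\pi(dx)$ and $t_*=\inf\{t:\beta(t)\le1/2\}$. These depend on the target and not on the step size.

\begin{theorem}\label{thm:location}
It holds that $(\log d)/(2L)-C\le t_*\le(\log d)/(2m)+C$, and that
\begin{equation}\label{eq:profile}
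\lim_{d\to\infty}\sup_{n\ge0}\int|D_x(n)-\beta(t_n)|\,\pi(dx)=0.
\end{equation}
For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, with probability tending to one over $x\sim\pi$,
\begin{equation}\label{eq:location}
\left|\nmix(x,\varepsilon)-\frac{t_*\,d}{\ell^2\,\Phi(-\ell I^{1/2}/2)}\right|\le C_\varepsilon d.
\end{equation}
\end{theorem}

The denominator in \eqref{eq:location} is, up to a factor of two, the speed function of \citet{rgg}. It is greatest at $\lambda\approx2.38$, where $\bar\alpha\approx0.234$. For every target considered here, the classical rule therefore minimizes the total variation mixing time from a typical start, to leading order.

\begin{example}
Let $\pi=\gamma$, so that $\delta_xP_t=\mathcal N_d(e^{-t}x,(1-e^{-2t})I_d)$. If $t_n-\frac12\log d\to u\in\R$, then $\beta(t_n)\to2\Phi(e^{-u}/2)-1$. By \eqref{eq:profile}, $D_x(n)$ has the same limit in probability. The order $d$ of the window \eqref{eq:window} is therefore sharp.
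\end{example}

\section{Discussion} \label{sec:discussion}

The Metropolis filter slows the chain in one direction, that of the gradient. Once distances reflect this, the jump chain inherits the curvature of the target. The resulting mixing times also give a benchmark for the couplings of \citet{ps}: by the coupling inequality, no coupling with a stationary chain is likely to meet appreciably before the time in \eqref{eq:location}. Our arguments do not supply an implementable coupling which attains it.

Several questions remain. For atypical starts, such as the mode, we bound the window and the mixing time from above, but we do not locate the cutoff. Nor do we exclude exceptional starts from which the chain mixes in $O(d)$ iterations. We have not tracked the dependence of $C$ on the condition number, and we do not know whether the Lipschitz conditions on the Hessian can be removed. Finally, we do not expect the rate in Theorem~\ref{thm:diffusion} to be sharp.

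\appendix
\section{Proofs} \label{app:proofs}

\subsection{Notation}

We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. Let $e=e(x)=g(x)/\sigma(x)$, or any unit vector if $\sigma(x)=0$. For a unit vector $v$, set
\[
\Delta^*_x(z)=\lambda e^\top z+\lambda^2/2,\qquad \psi(z)=v^\top\{\nabla U(x+hz)-\nabla U(x)\}.
\]
Thus $\psi$ is the derivative of $\Delta_x(z)$ with respect to $x$ in the direction $v$. Let $\rho_x^*$ be the probability measure proportional to $e^{-(\Delta_x^*)_+}\gamma$, whose normalizing constant is $2\Phi(-\lambda/2)$. Under $\rho^*_x$,
\begin{equation}\label{eq:star}
z=z_\perp+(S-\lambda/2)e,\qquad\Delta_x^*=\lambda S,
\end{equation}
where $z_\perp$ is standard Gaussian on $e^\perp$ and is independent of the variable $S$ of Section~\ref{sec:contraction}. Integration by parts gives $\E S^2+(\lambda/2)\E|S|=1$. By symmetry,
\begin{equation}\label{eq:moments}
\E S=0,\qquad\E S_+^2=V/2,\qquad\E S_+=(1-V)/\lambda.
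\end{equation}

A $\kappa$-strongly log-concave measure satisfies the Poincar\'e inequality $\var f\le\kappa^{-1}\E\|\nabla f\|^2$, and satisfies $\Prob(|f-\E f|>u)\le2e^{-\kappa u^2/2}$ for $1$-Lipschitz $f$ \citep{bgl}. This applies to $\pi$ with $\kappa=m$. It also applies to $\rho_x$ with $\kappa=1$, because $(\Delta_x)_+$ is convex. Finally, $\|f-\gamma(f)\|_4\le C\|\nabla f\|_4$ \citep{pisier}.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:basic}
The following hold for all $x$ and all unit vectors $v$.
\begin{enumerate}
\item[(i)] $c\le\alpha(x)\le1-c$. In particular, $\rho_x\le C\gamma$ and $c\pi\le\tilde\pi\le C\pi$.
\item[(ii)] $\|\Delta_x-\Delta_x^*\|_4\le C\{\eta(x)+h\}$ and $\|\psi\|_4\le Ch$. The functions $\sigma,\mu,\alpha$ are $Ch$-Lipschitz.
\item[(iii)] $\pi(\eta^2)\le Ch^2$, and $\pi(\eta>\eta_0)\le e^{-cd}$ for each fixed $\eta_0>0$.
\item[(iv)] $|\alpha(x)-2\Phi(-\lambda/2)|+\|\int z\,\rho_x(dz)+g(x)/2\|\le C\{\eta(x)+h\}$.
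\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $mh^2\|z\|^2\le\Delta_x(z)+\Delta_x(-z)\le Lh^2\|z\|^2$. Pairing $z$ with $-z$ gives
\[
e^{-L\ell^2/2}\le\E e^{-Lh^2\|Z\|^2/2}\le2\alpha(x)\le1+\E e^{-mh^2\|Z\|^2/2}\le1+(1+m\ell^2)^{-1/2}.
\]

(ii) The function $\Delta_x(z)-g(x)^\top z-\mu(x)$ has $\gamma$-mean zero, and its gradient has norm at most $Lh^2\|z\|$. Its $L^4$ norm is therefore at most $Ch^2\sqrt d\le Ch$, which gives the first claim. By the heat equation,
\begin{equation}\label{eq:mu}
\mu(x)=\frac12\int_0^{h^2}\E\tr\nabla^2U(x+\sqrt s\,Z)\,ds,
\end{equation}
so $\mu$ is Lipschitz with constant $Mh^2\sqrt d/2\le Ch$. The function $\psi$ is $Lh$-Lipschitz with mean $v^\top\nabla\mu(x)$, whence $\|\psi\|_4\le Ch$. Lastly, $\sigma$ is $Lh$-Lipschitz and $|v^\top\nabla\alpha(x)|\le\|\psi\|_1$.

(iii) By definition, $\pi(\sigma^2)=\lambda^2=h^2\pi(\tr\nabla^2U)$. By \eqref{eq:mu}, $|\mu-h^2\tr\nabla^2U/2|\le Mh^3d/2\le Ch$. By (ii) and the Poincar\'e inequality, the means of $\sigma$ and $\mu$ are thus within $Ch$ of $\lambda$ and $\lambda^2/2$. Both claims now follow from concentration under $\pi$.

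(iv) The map $u\mapsto e^{-u_+}$ is $1$-Lipschitz. By (ii) and the Cauchy--Schwarz inequality, replacing $\Delta_x$ by $\Delta_x^*$ changes $\alpha(x)$ and $\int(v^\top z)e^{-\Delta_x(z)_+}\gamma(dz)$ by at most $C\{\eta(x)+h\}$. The mean of $\rho_x^*$ is $-\lambda e/2$, which is within $\eta(x)/2$ of $-g(x)/2$.
\end{proof}

The next lemma collects the results on the RWM which we take from the literature.

\begin{lemma}\label{lem:alpw}
Let $(P,\nu)$ be either $(K,\pi)$ or $(J,\tilde\pi)$.
\begin{enumerate}
\item[(i)] If $\nu(f)=0$, then $\|P^sf\|_{L^2(\nu)}\le e^{-cs/d}\|f\|_{L^2(\nu)}$ and $\|\sup_{j\ge s}|P^jf|\|_{L^2(\nu)}\le4e^{-cs/d}\|f\|_{L^2(\nu)}$.
\item[(ii)] Let $u_n=\chi^2(\nu_0K^n,\pi)$ for some initial law $\nu_0$. If $8\le u_n<\infty$, then
\[
u_n-u_{n+1}\ge cu_n\min\{1,(\log u_n)/d\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be the density of $\mathcal N_d(0_d,h^2I_d)$. The kernel $q(x-y)\min\{\pi(x),\pi(y)\}$ is a product of positive semidefinite kernels, so $J$ and $K$ are positive operators. The spectral gap of $K$ is at least $c/d$ by \citet[Theorem~1]{alpw}. The Dirichlet form of $J$ is that of $K$ divided by $\bar\alpha$, so Lemma~\ref{lem:basic}(i) gives the same bound for $J$. The second claim in (i) follows from the maximal inequality $\|\sup_j|P^{2j}f|\|_{L^2(\nu)}\le2\|f\|_{L^2(\nu)}$ for reversible kernels \citep{starr}, applied to $P^sf$ and $P^{s+1}f$.

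For (ii), \citet[proof of Theorem~8]{alpw} show that $u_n-u_{n+1}\ge u_n\Lambda(4/u_n)/2$, where $\Lambda$ is the spectral profile of $K$. Their Lemma~6 and Corollary~16, with their isoperimetric and close coupling bounds for the RWM on strongly log-concave targets, give $\Lambda(p)\ge c\min\{1,h^2\log(1/p)\}$ for $p\le1/2$.
\end{proof}

\begin{lemma}\label{lem:burnin}
Fix $A,\eta_0>0$. There are constants $A'\ge A$ and $T\in\mathbb N$ such that, for all $x\in\ball_A$:
\begin{enumerate}
\item[(i)] $\E_x[(1+\|Y_k\|)^4;\,Y_k\notin\ball_{A'}]\le e^{-d}$ for all $k$. Moreover, $\pi$ and $\tilde\pi$ put mass at most $e^{-d}$ outside $\ball_{A'}$.
\item[(ii)] $\Prob_x(\eta(Y_k)>\eta_0)\le e^{-cd}$ for all $Td\le k\le d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho_x\le C\gamma$, the density $j_k(x,\cdot)$ of $\delta_xJ^k$ is at most $C^k$ times that of $\mathcal N_d(x,kh^2I_d)$. In particular $j_d\le e^{Cd}$ everywhere. Assumption~\ref{ass} gives $e^{-Cd-L\|y\|^2/2}\le\pi(y)\le e^{Cd-m\|y\|^2/2}$. By reversibility,
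\[
j_d(x,y)=\tilde\pi(y)\,j_d(y,x)/\tilde\pi(x)\le e^{Cd}\,\tilde\pi(y).
\]
Hence $\delta_xJ^k\le e^{Cd}\tilde\pi$ for all $k\ge d$. Together with the Gaussian bound for $k\le d$, this gives $\E_xe^{c\|Y_k\|^2}\le e^{Cd}$ for every $k$. The same bound holds under $\pi$ and $\tilde\pi$, and (i) follows.

For (ii), start an RWM chain $X'$ from $Y_d$, so that $\log u_0\le Cd$. The sequence $u_n$ is nonincreasing, and Lemma~\ref{lem:alpw}(ii) gives $\log u_{n+1}\le(1-c/d)\log u_n$ while $u_n\ge8$. Therefore $\log(1+u_n)\le3+Cde^{-cn/d}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(iii),
\[
\Prob(\eta(X'_n)>\eta_0)\le\{(1+u_n)\,\pi(\eta>\eta_0)\}^{1/2}\le e^{-cd}\qquad\text{for all }n\ge(T-1)d,
\]
if $T$ is large enough. The state $Y_k$ equals $X'_n$ for some $n\ge k-d$. We may take $n\le d^3$ unless one of the first $d^2$ holding times exceeds $d$, which has probability at most $d^2(1-c)^d$. A union bound over $n$ concludes the proof.
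\end{proof}

\begin{lemma}\label{lem:langevin}
Every $1$-Lipschitz function has variance at most $1/m$ under $\delta_xP_t$. If $0\le f\le1$, then $P_tf$ is $Ce^{-mt}$-Lipschitz for $t\ge1$, and for $t,t'\ge2$,
\begin{equation}\label{eq:timereg}
|P_tf(x)-P_{t'}f(x)|\le C|t-t'|\,e^{-m\min(t,t')}(\sqrt d+\|x\|).
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from the local Poincar\'e inequality and its reverse form \citep[Section~4.7]{bgl}. For $a\in[1,2]$, solve $dW^a_s=-a\nabla U(W_s^a)ds+\sqrt{2a}\,dB_s$ from $x$, using one Brownian motion for all $a$. Then $W^a_1\sim\delta_xP_a$, and Gr\"onwall's inequality gives $\E\|W_1^a-W_1^1\|\le C(a-1)(\sqrt d+\|x\|)$. If $t\le t'\le t+1$, apply this to the Lipschitz function $P_{t-1}f$ with $a=1+t'-t$. The general case follows by summing.
\end{proof}

\begin{lemma}\label{lem:overlap}
If $f$ has variance at most $a^2$ under both $\nu$ and $\nu'$, then $|\nu(f)-\nu'(f)|\le2a\{1-\tv(\nu,\nu')\}^{-1/2}$.
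\end{lemma}

\begin{proof}
Let $p=1-\tv(\nu,\nu')$ and $\omega=(\nu\wedge\nu')/p$. Then $|\omega(f)-\nu(f)|^2\le\omega(\{f-\nu(f)\}^2)\le a^2/p$, and likewise for $\nu'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:onestep}}

Fix $x$ and a unit vector $v$, and drop $x$ from the notation. Write $y=x+hz$, $\chi=\mathbf 1\{\Delta>0\}$, and $v=v_\perp+v_ee$ with $v_e=e^\top v$.

\subsubsection{Derivative of the kernel}

The set $\{\Delta=0\}$ is Lebesgue-null by strict convexity. Off this set, the derivative of $e^{-\Delta_+}$ with respect to $x$ in the direction $v$ is $-\chi\psi e^{-\Delta_+}$. By dominated convergence, $Jf$ is differentiable and
\begin{equation}\label{eq:deriv}
v^\top\nabla Jf(x)=\E_\rho[v^\top\nabla f(y)]-\cov_\rho(f(y),\chi\psi).
\end{equation}
By the Poincar\'e inequality for $\rho$ and Lemma~\ref{lem:basic}, $|\cov_\rho(F,\chi\psi)|\le Ch\|\nabla F\|_{L^2(\rho)}$ for every locally Lipschitz $F$ with $\nabla F\in L^2(\rho)$. The Riesz representation theorem yields a vector field $\xi$ such that, for all such $F$,
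\[
\E_\rho[\xi^\top\nabla F]=-\cov_\rho(F,\chi\psi),\qquad\|\xi\|_{L^2(\rho)}\le Ch.
\]
Set $w=v+h\xi$. Taking first $F(z)=f(x+hz)$ and then $F(z)=v^\top z$, we obtain
\begin{equation}\label{eq:tangent}
v^\top\nabla Jf(x)=\E_\rho[w^\top\nabla f(y)],\qquad
\E_\rho\|w\|^2=1-2h\cov_\rho(v^\top z,\chi\psi)+O(h^4).
\end{equation}
The last expression is at most $1+Ch^2$, so the Cauchy--Schwarz inequality proves \eqref{eq:global}. In the same way, \eqref{eq:local} will follow once we show that
\begin{equation}\label{eq:goal}
\E_\rho|w|_y^2\le(1-2\varrho)|v|_x^2.
\end{equation}

\subsubsection{Expansion of the norm}

Assume that $\eta\le1/2$, so that $\hat g(x)=g(x)$. As $\|g(y)\|\le\lambda+1/2+Lh^2\|z\|$, we have
\[
\|\hat g(y)-g(y)\|\le(Lh^2\|z\|-1/2)_+\le4(Lh^2\|z\|)^3,
\]
which is $O(h^3)$ in $L^2(\rho)$. Since $v^\top g(y)=\sigma v_e+h\psi$, we can write $\hat g(y)^\top w=\sigma v_e+R$, where
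\[
R=h\psi+h\,\hat g(y)^\top\xi+v^\top\{\hat g(y)-g(y)\}.
\]
The function $\hat g$ is bounded, so $\E_\rho R^2=O(h^4)$. Moreover $g(y)=\nabla_z\Delta$, so the definition of $\xi$ gives $\E_\rho R=h\E_\rho\psi-h\cov_\rho(\Delta,\chi\psi)+O(h^3)$. Combining these with \eqref{eq:tangent},
\begin{equation}\label{eq:Q}
\E_\rho|w|_y^2=|v|_x^2-2hQ+O(h^3),\qquad
Q=\cov_\rho(v^\top z+b\sigma v_e\Delta,\,\chi\psi)-b\sigma v_e\E_\rho\psi.
\end{equation}

Let $\chi^*=\mathbf 1\{\Delta^*>0\}$. Define $Q^*$ by replacing $(\sigma,\Delta,\chi,\rho)$ with $(\lambda,\Delta^*,\chi^*,\rho^*)$ in $Q$, leaving $\psi$ unchanged. With $\theta=\eta+h$, Lemma~\ref{lem:basic}(ii) gives
\[
\gamma(\chi\ne\chi^*)\le\gamma(|\Delta^*|\le\theta^{1/2})+\gamma(|\Delta-\Delta^*|>\theta^{1/2})\le C\theta^{1/2}.
\]
Hence $\|\chi-\chi^*\|_2\le C\theta^{1/4}$. The densities of $\rho$ and $\rho^*$ with respect to $\gamma$ are bounded, and differ by at most $C\theta$ in $L^4(\gamma)$. The variables $v^\top z$, $\Delta$ and $\Delta^*$ are bounded in $L^4(\gamma)$, and every term of $Q$ contains one factor $\psi$, with $\|\psi\|_4\le Ch$. Replacing one factor at a time, H\"older's inequality gives
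\begin{equation}\label{eq:QQ}
|Q-Q^*|\le Ch\theta^{1/4}.
\end{equation}

\subsubsection{The cancellation}

We evaluate $Q^*$ using \eqref{eq:star}, with all expectations under $\rho^*$. Let $\bar\psi(S)=\E[\psi\mid S]$. Since $1+b\lambda^2=1/V$ and $\E S=0$,
\begin{equation}\label{eq:Qstar}
Q^*=\E[(v_\perp^\top z_\perp)\chi^*\psi]+v_e\left\{V^{-1}\E[S_+\bar\psi(S)]-b\lambda\,\E\bar\psi(S)\right\}.
\end{equation}
Let $H=\E\nabla^2U(x+hz_\perp)$, so that $H\succeq mI_d$. We have $\nabla\psi(z)=h\nabla^2U(y)v$, and Assumption~\ref{ass} gives
\[
\|\E[\nabla^2U(y)\mid S]-H\|_{\mathrm{op}}\le Mh|S-\lambda/2|.
\]
By Gaussian integration by parts in $z_\perp$, the first term of \eqref{eq:Qstar} is $\E[\chi^*v_\perp^\top\nabla\psi]=(h/2)v_\perp^\top Hv+O(h^2)$. Integrating $\bar\psi'(s)=h\,e^\top\E[\nabla^2U(y)\mid S=s]\,v$ gives
\[
\bar\psi(s)=\bar\psi(0)+h(e^\top Hv)s+O(h^2(1+s^2)).
\]
Substitute this into the braces in \eqref{eq:Qstar} and apply \eqref{eq:moments}. The coefficient of $\bar\psi(0)$ is $(1-V)/(V\lambda)-b\lambda$, which vanishes by the choice of $b$. The coefficient of $h\,e^\top Hv$ is $1/2$. Therefore
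\[
Q^*=\frac h2\,(v_\perp+v_ee)^\top Hv+O(h^2)\ge\frac{mh}2-Ch^2.
\]
By \eqref{eq:Q} and \eqref{eq:QQ}, $\E_\rho|w|_y^2\le|v|_x^2-h^2(m-C\theta^{1/4})$. Finally, $|v|_x^2\le1+b\sigma^2\le1/V+C\eta$. Thus \eqref{eq:goal} holds when $\eta_0$ is small enough and $d$ is large enough. This concludes the proof.

\subsubsection{Proof of Equation~\eqref{eq:euclid}} \label{app:euclid}

Here $\eta(x)=0$, $v=e$ and $\psi=h\,e^\top z$. By \eqref{eq:deriv} and the argument for \eqref{eq:QQ}, the derivative equals $1-h^2\E[S_+(S-\lambda/2)]+o(h^2)$. By \eqref{eq:moments}, the expectation is $V-1/2$.

\subsection{Proof of Theorem~\ref{thm:contraction}}

\subsubsection{Contraction}

By \eqref{eq:global}, $J$ maps $\mathcal F$ into itself. We claim that for $F\in\mathcal F$, $x\in\ball_A$ and $1\le k\le d^{3/2}$,
\begin{equation}\label{eq:multistep}
\|\nabla J^kF(x)\|^2\le Ce^{-2\varrho k}G,\qquad\text{where }G=\{\E_x\|\nabla F(Y_k)\|^4\}^{1/2}.
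\end{equation}
Take $\eta_0$ from Proposition~\ref{prop:onestep} and $T$ from Lemma~\ref{lem:burnin}. If $k\le Td$, the claim follows by iterating \eqref{eq:global}. Otherwise let $a_j=\E_x|\nabla J^{k-j}F|_*^2(Y_j)$. Then $a_k\le G$, and $Td$ applications of \eqref{eq:global} give $\|\nabla J^kF(x)\|^2\le Ca_{Td}$. Since $h^2k\le C\sqrt d$, iterating \eqref{eq:global} also gives
\[
|\nabla J^{k-j}F|_*^2(Y_j)\le e^{C\sqrt d}\,\E[\|\nabla F(Y_k)\|^2\mid Y_j].
\]
Use this bound and the Cauchy--Schwarz inequality on $\{\eta(Y_j)>\eta_0\}$, and use \eqref{eq:local} on the complement. By Lemma~\ref{lem:burnin}(ii),
\[
a_j\le(1-2\varrho)a_{j+1}+e^{C\sqrt d-cd}G\qquad\text{for }Td\le j<k.
\]
As $\varrho k\le C\sqrt d$, the error terms sum to less than $e^{-2\varrho k}G$ for large $d$. This proves \eqref{eq:multistep}. Take $F$ to be $1$-Lipschitz and integrate along the segment from $x$ to $y$. Kantorovich duality then gives \eqref{eq:w1}.

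\subsubsection{Regularization}

We adapt the interpolation proof of the reverse Poincar\'e inequality \citep{bgl}. Let $0\le f\le1$ be measurable. Differentiating the density of $J(x,\cdot)$ at a fixed point $y=x+hz$ gives
\[
v^\top\nabla Jf(x)=h^{-1}\cov_{\rho_x}\big(f(y),\,v^\top z+\chi\,v^\top g(x)\big).
\]
Hence $Jf\in\mathcal F$, and
\begin{equation}\label{eq:reverse}
\|\nabla Jf(x)\|^2\le h^{-2}\{1+\sigma(x)\}^2\var_{J(x,\cdot)}(f).
\end{equation}
Let $x\in\ball_A$, and let $M_j=J^{d-j}f(Y_j)$, a martingale with values in $[0,1]$. For each $0\le j<d$, \eqref{eq:global} and \eqref{eq:reverse} give
\[
\|\nabla J^df(x)\|^2\le C\,\E_x\|\nabla J^{d-j}f(Y_j)\|^2\le Ch^{-2}\,\E_x\big[\{1+\sigma(Y_j)\}^2(M_{j+1}-M_j)^2\big].
\]
Average over $j$. We have $\sum_j\E_x(M_{j+1}-M_j)^2\le1$, the function $\sigma$ is bounded on $\ball_{A'}$, and Lemma~\ref{lem:burnin}(i) controls the event $Y_j\notin\ball_{A'}$. Thus $\|\nabla J^df(x)\|^2\le C/(h^2d)\le C$.

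The radius $A$ was arbitrary, so $F=J^df$ has bounded gradient on $\ball_{A'}$. By \eqref{eq:reverse}, $\|\nabla F\|\le(1+\sigma)/h$ everywhere. Lemma~\ref{lem:burnin}(i) then gives $G\le C$ in \eqref{eq:multistep}. Hence $J^kf=J^{k-d}F$ is $Ce^{-\varrho k}$-Lipschitz on $\ball_A$, which is \eqref{eq:tv}.

\subsubsection{Concentration}

Each $J(x,\cdot)$ satisfies the Poincar\'e inequality with constant $h^2$. Decompose $f(Y_k)$ into martingale increments, then use \eqref{eq:multistep} on $\ball_{A'}$ and \eqref{eq:global} outside it:
\[
\var_xf(Y_k)\le h^2\sum_{j=1}^k\E_x\|\nabla J^{k-j}f(Y_j)\|^2\le h^2\sum_{j=1}^k\big\{Ce^{-2\varrho(k-j)}+e^{C\sqrt d-d}\big\}\le C.
\]
This concludes the proof.

\subsection{Proof of Theorem~\ref{thm:cutoff}}

Fix $x\in\ball_A$, and write $D=D_x$ and $\tilde D(k)=\tv(\delta_xJ^k,\tilde\pi)$. All estimates are uniform in $x$. We use Theorem~\ref{thm:contraction} with $\delta=1/2$, except in the proof of \eqref{eq:upper}.

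\subsubsection{The jump chain}

Let $0\le f\le1$, $k\le d^{3/2}$ and $d\le s\le d^{3/2}$. By \eqref{eq:tv}, $J^sf$ agrees on $\ball_{A'}$ with a $Ce^{-cs/d}$-Lipschitz function $F:\R^d\to[0,1]$. The variance of $F$ is at most $Ce^{-2cs/d}$ under $\delta_xJ^k$, by \eqref{eq:var}. The same holds under $\tilde\pi\le C\pi$. Both measures put mass at most $e^{-d}$ outside $\ball_{A'}$, so Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:jumpwindow}
\tilde D(k+s)\le Ce^{-cs/d}\{1-\tilde D(k)\}^{-1/2}.
\end{equation}
Integrating \eqref{eq:tv} over $y\sim\tilde\pi$ also gives
\begin{equation}\label{eq:jumpupper}
\tilde D(k)\le C\sqrt d\,e^{-\varrho k}+e^{-d}\qquad\text{for }d\le k\le d^{3/2}.
\end{equation}

\subsubsection{Changing the clock}

For all $n,k,s$, we claim that
\begin{align}
\tilde D(k+s)&\le D(n)+\Prob_x(T_k<n)+Ce^{-cs/d},\label{eq:transfer1}\\
D(n+s)&\le\tilde D(k)+\Prob_x(T_k>n)+Ce^{-cs/d}.\label{eq:transfer2}
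\end{align}
We use a maximal function, as in \citet{bhp}. Given $0\le f\le1$, let $f^*=\sup_{j\ge s}|J^jf-\tilde\pi(f)|$, which takes values in $[0,1]$. On $\{T_k\ge n\}$ we have $N_n\le k$, and the conditional mean of $f(Y_{k+s})$ given $X_0,\dots,X_n$ is $J^{k+s-N_n}f(X_n)$. Therefore
\[
|\E_xf(Y_{k+s})-\tilde\pi(f)|\le\Prob_x(T_k<n)+\E_xf^*(X_n)\le\Prob_x(T_k<n)+D(n)+\pi(f^*).
\]
Lemma~\ref{lem:alpw}(i) gives $\pi(f^*)\le C\tilde\pi(f^*)\le Ce^{-cs/d}$, which proves \eqref{eq:transfer1}. For \eqref{eq:transfer2}, condition at time $T_k$. On $\{T_k\le n\}$, the conditional mean of $f(X_{n+s})$ is $K^{n+s-T_k}f(Y_k)$, and the same argument applies with the maximal function of $K$.

Given the jump chain, $T_k$ has mean $\sum_{j<k}1/\alpha(Y_j)$ and variance at most $Ck$. The function $1/\alpha$ is $Ch$-Lipschitz, so by \eqref{eq:var} each summand has standard deviation at most $Ch$. Consequently,
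\begin{equation}\label{eq:clock}
1\le\E_xT_{k+1}-\E_xT_k\le C,\qquad\var_xT_k\le Ck+Ck^2h^2=o(d^2)\quad\text{for }k\le d^{5/4}.
\end{equation}

\subsubsection{Conclusion}

We first prove \eqref{eq:upper}. Fix a small $\delta>0$ and let $k=\lceil(1+\delta)(\log d)/(2\varrho)\rceil$. Then $\tilde D(k)\to0$ by \eqref{eq:jumpupper}. Lemma~\ref{lem:basic}(iv) and Lemma~\ref{lem:burnin}(ii), with $\eta_0=\delta$, give
\[
\E_xT_k\le Cd+\frac{(1+C_0\delta)\,k}{2\Phi(-\lambda/2)},
\]
where $C_0$ does not depend on $\delta$. Apply \eqref{eq:transfer2} with $n=\lceil\E_xT_k\rceil+d$ and $s=\lceil d\sqrt{\log d}\,\rceil$. By \eqref{eq:clock} and Chebyshev's inequality, $D(n+s)\to0$. Since $2\varrho=(1-\delta)mV\lambda^2/(Id)$ and $\delta$ is arbitrary, \eqref{eq:upper} follows.

For \eqref{eq:window}, let $n=\nmix(x,1-\varepsilon)$, which is at most $Cd\log d$ by \eqref{eq:upper}. Let $k$ be the least integer with $\E_xT_k\ge n+d$, and let $s=\lceil C_1d\log(1/\varepsilon)\rceil$ for a large constant $C_1$. For large $d$, \eqref{eq:transfer1} and \eqref{eq:clock} give $\tilde D(k+s)\le1-\varepsilon/2$. Then \eqref{eq:jumpwindow} gives $\tilde D(k+2s)\le\varepsilon/2$. Set $n'=\lceil\E_xT_{k+2s}\rceil+d$, so that $n'\le n+Cs$ by \eqref{eq:clock}. By \eqref{eq:transfer2} and \eqref{eq:clock}, $D(n'+s)\le\varepsilon$. This concludes the proof.

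\subsection{Proof of Theorem~\ref{thm:diffusion}}

Throughout, $X_0\sim\pi$ and $\tau=h^2/2$. Then $X_n\sim\pi$, and the law of each $Y_k$ is at most $C\pi$. For Markov kernels $R$ and $R'$, write
\[
\dist(R,R')=\int\tv(\delta_xR,\delta_xR')\,\pi(dx)=\tv(\pi\otimes R,\,\pi\otimes R').
\]
This distance does not increase when both kernels are multiplied on the right by the same kernel.

The functions $\alpha$ and $1/\alpha$ have variance at most $Ch^2$ under $\pi$ and $\tilde\pi$. In particular, $\tv(\pi,\tilde\pi)\le Ch$. We also have
\begin{equation}\label{eq:statclock}
\E(T_k-k/\bar\alpha)^2\le Ck,\qquad\E(N_n-\bar\alpha n)^2\le Cn.
\end{equation}
For the first bound we may start from $\tilde\pi$, since $\pi\le C\tilde\pi$. Then $\sum_{j<k}1/\alpha(Y_j)$ has mean $k/\bar\alpha$, and by Lemma~\ref{lem:alpw}(i) its variance is at most $Ckdh^2\le Ck$. The conditional variance of $T_k$ is also at most $Ck$. For the second bound, apply the same argument to $\sum_{j<n}\alpha(X_j)$, which differs from $N_n$ by a martingale with bounded increments.

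\subsubsection{A coupling with the diffusion}

Since $\rho_x\le C\gamma$, the inequality of \citet{talagrand} gives $\mathcal W_2^2(\rho_x,\gamma)\le2\,\mathrm{KL}(\rho_x\|\gamma)\le C$. Set $W_0=X_0$. Whenever the chain accepts a move from $x$ to $x+h\zeta$, draw $Z$ so that $(\zeta,Z)$ is an optimal coupling of $(\rho_x,\gamma)$. Then advance the diffusion by time $\tau$, using a Brownian increment of $hZ/\sqrt2$ and an independent Brownian bridge. Given the past, including the current holding time, $Z$ has law $\gamma$. Hence $W$ is a Langevin diffusion, and it has the Markov property at time $N_n\tau$ given $X_0,\dots,X_n$. We claim that, for all $k$ and $n$,
\begin{equation}\label{eq:pathwise}
\E\|Y_k-W_{k\tau}\|^2\le C,\qquad\E\|X_n-W_{N_n\tau}\|^2\le C.
\end{equation}

Consider one accepted move from $(x,w)$ to $(x',w')$, and restart time at its beginning. We have $x'-w'=R_1+R_2+R_3$, where
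\begin{gather*}
R_1=x-w-\tau\{\nabla U(x)-\nabla U(w)\},\qquad R_2=h(\zeta-\E\zeta-Z),\\
R_3=h\{\E\zeta+g(x)/2\}+\int_0^\tau\{\nabla U(W_s)-\nabla U(w)\}\,ds.
\end{gather*}
Here $\|R_1\|\le(1-m\tau)\|x-w\|$, while $R_2$ is centred with $\E\|R_2\|^2\le Ch^2$. For $s\le\tau$, Gr\"onwall's inequality gives $\E\|W_s-w\|^2\le C(1+\tau^2\|\nabla U(w)\|^2)$. Moreover $\|\nabla U(w)\|\le\{\lambda+\eta(x)\}/h+L\|x-w\|$. With Lemma~\ref{lem:basic}(iv), these give
\[
\E\|R_3\|^2\le C\{h^4+h^2\eta(x)^2+h^8\|x-w\|^2\}.
\]
By Young's inequality,
\begin{align*}
\E\|x'-w'\|^2&\le(1+m\tau)\,\E\|R_1+R_2\|^2+\{1+(m\tau)^{-1}\}\,\E\|R_3\|^2\\
&\le(1-ch^2)\|x-w\|^2+C\{h^2+\eta(x)^2\}.
\end{align*}
An RWM iteration makes such a move with probability $\alpha(x)\ge c$, and otherwise changes neither process. It therefore satisfies the same inequality with a smaller $c$. By Lemma~\ref{lem:basic}(iii), $\E\eta(Y_k)^2$ and $\E\eta(X_n)^2$ are at most $Ch^2$. Iterating proves \eqref{eq:pathwise}.

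\subsubsection{The jump chain and time reversal}

Let $d\le k\le d^{3/2}$, and abbreviate $P=P_{k\tau}$. For any kernel $R$, the coupling bounds $\dist(J^kR,PR)$ by $\E\tv(\delta_{Y_k}R,\delta_{W_{k\tau}}R)$. Both $Y_k$ and $W_{k\tau}$ lie in $\ball_{A'}$, except with probability $Ce^{-d}$. Take $R=J^k$ and use \eqref{eq:tv}, then take $R=P$ and use Lemma~\ref{lem:langevin}. By \eqref{eq:pathwise},
\[
\dist(J^{2k},PJ^k)\le Ce^{-ck/d},\qquad\dist(J^kP,P^2)\le Ce^{-ck/d}.
\]
(The second bound is trivial if $k\tau<1$.)

By reversibility, $\pi\otimes PJ^k$ is obtained by drawing a midpoint from $\pi$ and moving independently from it by $P$ and by $J^k$. Likewise, $\tilde\pi\otimes J^kP$ is obtained from a midpoint with law $\tilde\pi$, with the two coordinates exchanged. The measure $\pi\otimes P^2$ is symmetric. Hence $\dist(PJ^k,P^2)\le\dist(J^kP,P^2)+2\tv(\pi,\tilde\pi)$, and so
\begin{equation}\label{eq:jumplimit}
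\dist(J^{2k},P_{2k\tau})\le Ce^{-ck/d}+Ch.
\end{equation}

\subsubsection{Restoring the rejections}

Write $t=t_n$, so that $ctd\le n\le Ctd$ and $h\le C/t$. We may assume that $t$ exceeds a large constant, as the theorem is otherwise trivial. Set
\[
k=2\lceil C_1d\log t\rceil,\qquad s=k\tau,\qquad n'=n-\lfloor k/\bar\alpha\rfloor.
\]
Choose the constant $C_1$ so large that $s\ge4$, that $e^{-ms/2}\le1/t$, and that \eqref{eq:jumplimit} gives $\dist(J^k,P_s)\le C/t$. Since $t$ is large, $k\le n$ and $n'\ge n/2$. We compare, in turn, the kernels
\[
K^n,\qquad J^kK^{n'},\qquad P_sK^{n'},\qquad P_t.
\]

By Lemma~\ref{lem:basic}(i), $K=c\,\mathrm{Id}+(1-c)K'$ for some Markov kernel $K'$, so $K^j$ is a binomial mixture of powers of $K'$. Binomial laws with $j$ and $j+1$ trials are within $C(j+1)^{-1/2}$ in total variation. Summing gives $\tv(\delta_yK^j,\delta_yK^{n'})\le C|j-n'|/\sqrt{n'}$ for all $y$ and all $j\ge0$. The strong Markov property at $T_k$ and \eqref{eq:statclock} now yield
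\[
\dist(K^n,J^kK^{n'})\le\Prob(T_k>n)+\frac{C\,\E|n-T_k-n'|}{\sqrt{n'}}\le C\sqrt{\frac kn}\le C\sqrt{\frac{\log t}t}.
\]
Next, $\dist(J^kK^{n'},P_sK^{n'})\le\dist(J^k,P_s)\le C/t$.

For the last comparison, reversibility gives $\dist(P_sK^{n'},P_t)=\dist(K^{n'}P_s,P_t)$. Let $N=N_{n'}$, and let $r=t-N\tau$ be the time left to the diffusion after $n'$ iterations. Then $r-s=\tau(\bar\alpha n'-N)+O(\tau)$. By \eqref{eq:statclock},
\[
\E(r-s)^2\le Ch^2t,\qquad\text{and hence}\qquad\Prob(r<s/2)\le Ch^2t\le C/t.
\]
Let $0\le f\le1$ be a test function, which may depend on $X_0$. On $\{r\ge s/2\}$, the conditional mean of $f(W_t)$ after $n'$ iterations is $P_rf(W_{N\tau})$. On the same event, Lemma~\ref{lem:langevin} gives
\[
|P_rf(W_{N\tau})-P_sf(X_{n'})|\le Ce^{-ms/2}\big\{\|W_{N\tau}-X_{n'}\|+|r-s|(\sqrt d+\|X_{n'}\|)\big\}.
\]
By \eqref{eq:pathwise} and the Cauchy--Schwarz inequality, the term in braces has mean at most $C\sqrt t$. Therefore $\dist(K^{n'}P_s,P_t)\le C/\sqrt t$. Adding the three bounds concludes the proof.

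\subsection{Proof of Theorem~\ref{thm:location}}

\subsubsection{The diffusion}

Write $\beta_x(t)=\tv(\delta_xP_t,\pi)$. For $t\ge1$, Lemma~\ref{lem:langevin} gives $\tv(\delta_xP_t,\delta_yP_t)\le Ce^{-mt}\|x-y\|$. Integrating this bound, and applying the Poincar\'e inequality to $x\mapsto\beta_x(t)$, we obtain
\begin{equation}\label{eq:betaconc}
\beta(t)\le C\sqrt d\,e^{-mt},\qquad\int|\beta_x(t)-\beta(t)|\,\pi(dx)\le Ce^{-mt}.
\end{equation}

For a lower bound, let $\omega(x)$ be the distance between the means of $\delta_xP_t$ and $\pi$. Each coordinate function $x_i$ has Dirichlet form $1$, and has variance $v_i\ge1/L$ by the Cram\'er--Rao inequality. Jensen's inequality for its spectral measure gives $\cov_\pi(x_i,P_tx_i)\ge v_ie^{-t/v_i}\ge e^{-Lt}/L$. Sum over $i$ and use the Cauchy--Schwarz inequality, with $\sum_iv_i\le d/m$. This gives $\pi(\omega^2)\ge cde^{-2Lt}$. By synchronous coupling, $\omega$ is $1$-Lipschitz, so Chebyshev's inequality gives $\pi\{\omega^2<\pi(\omega^2)/4\}\le C/\pi(\omega^2)$. Lemmas~\ref{lem:langevin} and~\ref{lem:overlap}, applied to a linear function, give $1-\beta_x(t)\le4/\{m\,\omega(x)^2\}$. Hence
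\begin{equation}\label{eq:betalower}
1-\beta(t)\le Ce^{2Lt}/d.
\end{equation}
The bounds on $t_*$ follow from \eqref{eq:betaconc} and \eqref{eq:betalower}.

The same two lemmas, applied to $P_uf$, give $\beta_x(t+u)^2\{1-\beta_x(t)\}\le Ce^{-2mu}$ for $u\ge1$. Integrating over $x$ and using \eqref{eq:betaconc}, we find that for $t,u\ge1$,
\[
\beta(t+u)^2\{1-\beta(t)\}\le Ce^{-2mu}+Ce^{-mt}.
\]
Take first $t=t_*+1$, and then $t+u=t_*-1$. Since $\beta$ is nonincreasing and $t_*\to\infty$, for each fixed $u\ge1$,
\begin{equation}\label{eq:betawindow}
\beta(t_*+1+u)\le Ce^{-mu}+o(1),\qquad\beta(t_*-1-u)\ge1-Ce^{-2mu}-o(1).
\end{equation}

\subsubsection{The RWM chain}

Let $n_0=\lceil d\sqrt{\log d}\,\rceil$ and $n_1=\lfloor d^{3/2}\rfloor$. By Theorem~\ref{thm:diffusion} and \eqref{eq:betaconc}, the integral in \eqref{eq:profile} tends to zero uniformly over $n_0\le n\le n_1$. By \eqref{eq:betalower} and \eqref{eq:betaconc}, $\beta(t_{n_0})\to1$ and $\beta(t_{n_1})\to0$. Both $D_x$ and $\beta$ are nonincreasing, so the convergence is uniform over all $n$. This proves \eqref{eq:profile}.

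By \eqref{eq:profile} and \eqref{eq:betawindow}, with $u$ large in terms of $\varepsilon$, we have $|\bar\alpha h^2\nmix(x,\varepsilon)/2-t_*|\le C_\varepsilon$ with probability tending to one. Lemma~\ref{lem:basic} gives $\bar\alpha=2\Phi(-\lambda/2)+O(h)$, and $t_*h\to0$. This proves \eqref{eq:location} and concludes the proof.

\end{document}
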